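\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Inverse Theorems and Saturation for Exponential Type Neural Network Operators without Decay Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the uniform error of the exponential type neural network operators on $[a,b]\subset\R^+$. The activation is any continuous, non-decreasing, symmetric sigmoidal function that is concave on the positive axis; no rate of decay is assumed. We find the exact order of the best constant in the bound of the logarithmic modulus of continuity, at each scale $r/n$, by the error at the single index $n$. We bound the error from above by an explicit nonlocal modulus. We then characterize the activations for which the reverse inequality holds with the index $n$ alone, and those for which it holds with the indices $n$ and $2n$. When the first algebraic moment vanishes and the second moment is finite, the error is shown to be equivalent to a modulus of second order. The saturation order is determined for all the activations considered. We also treat quasi-interpolation operators in several variables. For the arctangent and softsign activations we describe the saturation class by means of the Hilbert transform.
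\end{abstract}

\section{Introduction}

Exponential sampling reconstructs a function on $\R^+=(0,\infty)$ from its values on a geometric progression. Butzer and Jansche \cite{BJ} placed it within Mellin analysis, and Bardaro, Faina and Mantellini \cite{BFM} extended it to general kernels. Bajpeyi and Sathish Kumar \cite{BK} took a kernel generated by a sigmoidal function $\sigma$ and so obtained the exponential type neural network operators $E_n^{\chi_\sigma}$. They assume, among other conditions, that $\sigma\in C^2(\R)$ and $\sigma(x)=O(|x|^{-1-\nu})$ as $x\to-\infty$ for some $\nu>0$. Their main theorem gives pointwise and uniform convergence. It is complemented by the rate $O(n^{-\lambda})$ for log-H\"older functions of order $\lambda$ and by upper estimates for the hyperbolic tangent.

Here we drop these two assumptions and estimate the error from both sides. Fix $0<a<b$. For $f\in C[a,b]$ write
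\[
\E_n(f)=\|E_n^{\chi_\sigma}f-f\|_\infty,\qquad
\omega(f,\delta)=\sup\{|f(x)-f(y)|:\ |\log x-\log y|\le\delta\},
\]
and let $L_\lambda$ be the class of $f$ with $\omega(f,\delta)=O(\delta^\lambda)$. Let $\sigma$ be continuous, non-decreasing, symmetric and concave on $[0,\infty)$, and let $N+1$ be the number of nodes. The central result, Theorem~\ref{t1}, is
\[
\omega(f,r/n)\le \frac{146}{\chi_\sigma(e)}\,\Gamma_N(r)\,\E_n(f),\qquad r=1,\dots,N.
\]
The quantity $\Gamma_N(r)$ is the explicit sum \eqref{VG}, and its order is best possible for every $\sigma$, $n$ and $r$.

Theorems~\ref{t2} and~\ref{t3} decide exactly when the error is equivalent to a nonlocal modulus $\Omega_n(f)$. One index suffices if and only if $\Gamma_N(1)$ is bounded. For power tails $\sigma'(t)\asymp t^{-1-\alpha}$ this means $\alpha<1$. The indices $n$ and $2n$ suffice if and only if $\Gamma_N(1)$ is bounded or $\sigma$ is not \emph{balanced}, where balanced means that the integer translates of $\sigma'$ sum to one almost everywhere. Theorem~\ref{t4} gives the exact order of the error for balanced $\sigma$ with finite second moment, and Theorem~\ref{t5} gives the saturation order in all cases. If $\sigma$ is balanced, its second moment is infinite and $\Gamma_N(1)$ is unbounded, we obtain the sharp inverse inequality and the saturation order, but no equivalence.

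The letters $c,C$ denote positive constants that depend only on $\sigma$ unless we say otherwise, and $A\asymp B$ means $cB\le A\le CB$.

\section{Auxiliary results}

Throughout, $\sigma:\R\to\R$ is continuous and non-decreasing, has limits $0$ at $-\infty$ and $1$ at $+\infty$, and satisfies
\begin{itemize}
\item[(A1)] $\sigma$ is concave on $[0,\infty)$;
\item[(A2)] $\sigma-\frac12$ is odd.
\end{itemize}
Thus $\sigma$ is absolutely continuous, and $\sigma'$ can be taken to be an even probability density that is non-increasing on $(0,\infty)$. The density function is
\[
\chi_\sigma(x)=\phi(\log x),\qquad \phi(u)=\tfrac12\big[\sigma(u+1)-\sigma(u-1)\big].
\]
The function $\phi$ is even, and it is non-increasing on $[0,\infty)$ because $2\phi'(u)=\sigma'(u+1)-\sigma'(|u-1|)$. Telescoping and monotonicity give
\[
\sum_{k\in\Z}\phi(u-k)=\int_\R\phi=1,\qquad 0<\phi(1)\le\tfrac14,\qquad \phi(u)\le\tfrac12,\qquad |u|\phi(u)\le\tfrac12,
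\]
and $u\phi(u)\to0$ as $u\to\infty$. For $N\in\N\cup\{\infty\}$ and integers $s\ge1$, $1\le r\le N$, put
\begin{equation}\label{VG}
V_N(s)=\sum_{z=1}^N\min(z,s)^2\phi(z),\qquad
\Gamma_N(r)=\sum_{s=1}^N\frac{r}{V_N(\max(r,s))},\qquad R_N=\Gamma_N(1).
\end{equation}
Then $V_N(s)$ is non-decreasing in $N$ and in $s$, and
\begin{equation}\label{dbl}
V_N(2s)\le4V_N(s),\qquad V_{2N}(s)\le 8V_N(s),\qquad \Gamma_N(r)\ge r^2/V_N(r)\ge2.
\end{equation}
For the second inequality, compare the terms $z=2j-1$ and $z=2j$ with the term $z=j$.

Define also
\[
\mu(h)=\int_0^h\sum_{k\in\Z}\sigma'(t-k)\,dt,\qquad m(h)=\mu(h)-h.
\]
The function $m$ is continuous, odd and $1$-periodic. In particular $\mu(\pm\frac12)=\pm\frac12$. We call $\sigma$ \emph{balanced} if $m\equiv0$, or equivalently if $\int_\R\sigma'(t)\cos(2\pi jt)\,dt=0$ for all $j\in\N$.

\begin{lemma}\label{l1}
For $|h|\le1$ and $z\in\Z$ let $\beta_z(h)=z(\phi(z-h)-\phi(z))$. Then $\sum_z\beta_z(h)=\mu(h)$, $\sum_z|\beta_z(h)|\le1$, and
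\[
\tau_M:=\sup_{|h|\le1}\sum_{|z|>M}\big(|\beta_z(h)|+\phi(z-h)\big)\to0\qquad(M\to\infty).
\]
For integers $M\ge2$ we have $\big|\sum_{z>M}(\beta_z(h)-h\phi(z-h))\big|\le(M+5)\phi(M-2)$, and the same bound holds for the sum over $z<-M$.
\end{lemma}

\begin{proof}
Let $t_k=\int_{k-h}^k\sigma'$. Then $\beta_z(h)=\frac z2(t_{z-1}-t_{z+1})$ and $kt_k\to0$ as $|k|\to\infty$. Summation by parts gives $\sum_z\beta_z(h)=\sum_kt_k=\mu(h)$ and
\[
\sum_{z>M}\beta_z(h)=\tfrac{M+1}2\,t_M+\tfrac M2\,t_{M+1}+\sum_{k>M}t_k .
\]
All the $\beta_z(h)$ have the sign of $h$, so $\sum_z|\beta_z(h)|=|\mu(h)|\le1$. Since $|\beta_z(h)|\le|\beta_z(1)|+|\beta_z(-1)|$ and $\phi(z-h)\le\phi(|z|-1)$ for $z\ne0$, we get $\tau_M\to0$.

For $h\ne0$, both $t_k/h$ and $\phi(k-h)$ are averages of $\sigma'$ over subintervals of $[k-2,k+2]$. Hence $\sum_{k>M}|t_k-h\phi(k-h)|\le4\sigma'(M-1)$. Moreover $|t_M|,|t_{M+1}|\le\sigma'(M-1)\le\phi(M-2)$. This proves the bound for $z>M$. The bound for $z<-M$ follows on replacing $(z,h)$ by $(-z,-h)$.
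\end{proof}

If $\sum_z|z|\phi(z)<\infty$, the lemma shows that $m(u)=\sum_k(k-u)\phi(u-k)$. This is the first algebraic moment $m_1(\chi_\sigma,e^u)$ of \cite{BK}.

In the rest of this section $N\in\N$, $K=\{0,\dots,N\}$, and $J$ is a compact interval with $[0,N]\subset J\subset(-1,N+1)$. For $G\in C(J)$ and $u\in J$ put
\[
TG(u)=\sum_{k\in K}\phi(u-k)\big(G(k)-G(u)\big),\qquad
\Lambda G(u)=\int_J\phi(u-v)\big(G(v)-G(u)\big)\,dv,
\]
and $D(u)=\sum_{k\in K}\phi(u-k)$. Clearly $\phi(1)\le D\le1$. The values of $TG$ on $K$ depend only on those of $G$ on $K$. We write $\|\cdot\|_K$ and $\|\cdot\|_J$ for the maximum norms, $w(G,\cdot)$ for the ordinary modulus of continuity, $\Delta G(j)=G(j+1)-G(j)$, and $\ell(G)=\max_{0\le j<N}|\Delta G(j)|$.

\begin{lemma}\label{l2}
Let $G\in C(J)$, $i\in K$, $|h|\le1$, $u=i+h\in J$, and $r,M\in\N$.
\begin{itemize}
\item[(i)] $w(G,r)\le\max\{|G(j)-G(k)|:j,k\in K,\ |j-k|\le r\}+2\big(\ell(G)+2\|TG\|_J\big)/\phi(1)$.
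\item[(ii)] If $i\pm M\in K$ and $|\Delta G(j)-\kappa|\le\delta$ for $i-M\le j<i+M$, then
\[
|G(u)-G(i)-\kappa\mu(h)+TG(u)-TG(i)|\le\delta+\tau_M\big(w(G,1)+|\kappa|\big).
\]
\item[(iii)] If $N\ge20$ and $G\in C^2(J)$ vanishes outside $[N/5,4N/5]$, then
\begin{align*}
|TG(u)-TG(i)|\le{}&\sum_{|z|\le N}|\beta_z(h)|\min\big(|z|\,\|G''\|_J,\,2\|G'\|_J\big)+\|G''\|_J\\
&+\big(\|m\|_\infty+2N\phi(N/10)\big)\|G'\|_J .
\end{align*}
\item[(iv)] $\|TG-\Lambda G\|_J\le7w(G,1)$.
\end{itemize}
\end{lemma}

\begin{proof}
By the definition of $T$,
\begin{equation}\label{off}
D(u)\big(G(u)-G(i)\big)+TG(u)-TG(i)=\sum_{z\ne0,\ i+z\in K}\beta_z(h)\,\frac{G(i+z)-G(i)}z .
\end{equation}
Hence $|G(u)-G(i)|\le(\ell(G)+2\|TG\|_J)/\phi(1)$. Assigning to each $u\in J$ the node $\max(\lfloor u\rfloor,0)$ gives (i).

For (ii), subtract $\kappa\mu(h)=\kappa\sum_z\beta_z(h)$ from \eqref{off}. The difference quotients with $|z|\le M$ lie within $\delta$ of $\kappa$. The others are at most $w(G,1)$ in absolute value. Finally, $1-D(u)\le\sum_{|z|>M}\phi(z-h)$.

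For (iii), replace each quotient in \eqref{off} by $G'(i)$, and replace $G(u)-G(i)$ by $hG'(i)$. The errors are bounded by the first two terms of the claim. What remains is
\[
G'(i)\sum_{i+z\in K}\big(\beta_z(h)-h\phi(z-h)\big).
\]
The corresponding sum over all $z\in\Z$ equals $m(h)$. If $G'(i)\ne0$, then $i,N-i\ge N/5$, so by Lemma~\ref{l1} the two omitted tails contribute at most $(N+10)\phi(N/10)$.

For (iv), fix any $u\in J$ and let $w=w(G,1)$ and $F(v)=\phi(u-v)(G(v)-G(u))$. From $|G(v)-G(u)|\le(1+|u-v|)w$ we get $|F|\le w$. For $v\in[k,k+1]\subset[0,N]$ we also get
\[
|F(v)-F(k)|\le w\,\phi(u-k)+w\int_k^{k+1}(2+|u-t|)\,|\phi'(u-t)|\,dt .
\]
Since $\int|\phi'|\le1$ and $\int|t\phi'(t)|\,dt=1$, these bounds add up to at most $4w$. The term $F(N)$ and the integral over $J\setminus[0,N]$ contribute at most $3w$.
\end{proof}

\begin{lemma}\label{l3}
For $G:K\to\R$ and $0\le i<N$,
\[
\Delta(TG)(i)=\sum_{0\le j<N,\ j\ne i}q_{ij}\big(\Delta G(j)-\Delta G(i)\big)-\gamma_i\,\Delta G(i).
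\]
Here $q_{ij}=\phi(j-i)-\phi(i+1)$ for $j<i$, $q_{ij}=\phi(j-i)-\phi(N-i)$ for $j>i$, and $\gamma_i=(i+1)\phi(i+1)+(N-i)\phi(N-i)$. We have $q_{ij}\ge0$, $\sum_jq_{ij}\le1$ and $0\le\gamma_i\le1$.
\end{lemma}

\begin{proof}
Pairing the terms of $TG(i+1)$ and $TG(i)$ that have the same displacement gives
\begin{align*}
\Delta(TG)(i)={}&\sum_{j=0}^{N-1}\phi(j-i)\big(\Delta G(j)-\Delta G(i)\big)\\
&-\phi(i+1)\big(G(i+1)-G(0)\big)-\phi(N-i)\big(G(N)-G(i)\big).
\end{align*}
Now write the last two differences as sums of increments. The bounds follow from the properties of $\phi$.
\end{proof}

The next lemma is the main tool. Its proof combines the two-point maximum principle of Ishii and Lions \cite{IL} with coupling by reflection \cite{LR}; see \cite{Ma} for such couplings of jump processes. Andrews and Chen \cite{AC} study moduli of continuity for nonlocal heat equations and exhibit an obstruction caused by the boundary of a compact interval. In our argument, the truncation at the boundary produces a drift that moves the two points towards each other on average.

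\begin{lemma}\label{l4}
Let $G:K\to\R$ and $r\in\{1,\dots,N\}$. If $x,y\in K$ and $|x-y|\le r$, then
\[
|G(x)-G(y)|\le64\,\Gamma_N(r)\,\|TG\|_K .
\]
\end{lemma}

\begin{proof}
Write $V=V_N$ and define
\[
\psi(d)=\frac{r^2}{V(r)}\min(d,1)+\sum_{s=1}^N\frac{\min(d,s)}{V(\max(r,s))}.
\]
Then $\psi(0)=0$, $\psi$ is non-decreasing, and $\psi(r)\le2\Gamma_N(r)$.

Fix $y<x$ in $K$, and let $d=x-y$ and $k^*=x+y-k$. Form the following list of pairs $(x',y')\in K^2$ with weights $\pi\ge0$.
\begin{itemize}
\item For each $k\in K$ take the pair $(k,k)$, with weight $\min(\phi(k-x),\phi(k-y))$.
\item For each integer $k>(x+y)/2$ take one pair with weight $\phi(k-x)-\phi(k-y)$. In it, $x'=k$ if $k\in K$ and $x'=x$ otherwise; likewise $y'=k^*$ if $k^*\in K$ and $y'=y$ otherwise.
\end{itemize}
Always $d':=x'-y'\ge0$. For $k\in K\setminus\{x\}$, the pairs with $x'=k$ have total weight $\phi(k-x)$. For $k\in K\setminus\{y\}$, the pairs with $y'=k$ have total weight $\phi(k-y)$. So for every $F:K\to\R$,
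\begin{equation}\label{marg}
\sum\pi\big[F(x')-F(y')-F(x)+F(y)\big]=TF(x)-TF(y).
\end{equation}
For $F(k)=k$, Lemma~\ref{l3} shows that $TF$ is non-increasing. Thus $\sum\pi\,(d'-d)\le0$.

For $s>d$ we have $\min(d',s)-\min(d,s)\le d'-d$. These values of $s$ therefore make a non-positive contribution to $\sum\pi(\psi(d')-\psi(d))$. For $s\le d$ we have $\min(d',s)-\min(d,s)=-(s-d')_+$. With $t=\max(r,d)$ it follows that
\[
\sum\pi\big(\psi(d')-\psi(d)\big)\le-\sum\pi\left[\frac{(d-d')_+^2}{2V(t)}+\frac{r^2}{V(r)}\mathbf 1_{\{d'=0\}}\right].
\]

Suppose that $x\ge N/2$. For $1\le z\le x$, the pairs with $x'=x-z$ have total weight $\phi(z)$. Each of them has either $d'=0$, or $z<d/2$ and $d'=d-2z$. Thus $d-d'\ge\min(z,d)$, and $d'=0$ if $z>d$. We claim that the square bracket is at least $\min(z,t)^2/(2V(t))$ for these pairs. The first summand gives this when $z\le d$ or $t=d$, and the second gives it when $z>d$ and $t=r$. By \eqref{dbl},
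\begin{equation}\label{bar}
\sum\pi\big(\psi(d')-\psi(d)\big)\le-\frac{V_{\lceil N/2\rceil}(t)}{2V_N(t)}\le-\frac1{16}.
\end{equation}
If $x<N/2$, then $N-y>N/2$, and the pairs with $y'=y+z$ give \eqref{bar} in the same way.

Let $A>32\|TG\|_K$ and $Z(x,y)=G(x)-G(y)-A\psi(x-y)$ for $y\le x$. A positive maximum of $Z$ would be attained with $y<x$. At that point \eqref{marg} and \eqref{bar} would give
\[
0\ge\sum\pi\big(Z(x',y')-Z(x,y)\big)\ge-2\|TG\|_K+A/16>0.
\]
Hence $Z\le0$. Apply this to $\pm G$ and let $A$ decrease to $32\|TG\|_K$.
\end{proof}

To prove sharpness we fix an odd function $\eta\in C^3(\R)$, supported in $[-1,1]$, with $\eta(v)=v$ for $|v|\le\frac12$.

\begin{lemma}\label{l5}
Let $s\in\N$, let $x_0$ be an integer with $x_0\pm2s\in K$, and put $G_s(u)=\eta((u-x_0)/s)$. For $x\in K$ and $t=|x-x_0|$,
\[
|TG_s(x)|\le C\,\frac{V_N(s)}{s^2}\,\min\Big(\frac ts,\frac st\Big),
\]
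where the minimum is $0$ for $t=0$.
\end{lemma}

\begin{proof}
Let $\lambda_s=V_N(s)/s^2$. If $G$ vanishes on $\Z\setminus K$, then for $x\in K$
\begin{equation}\label{sym}
TG(x)=\sum_{z=1}^N\phi(z)\big(G(x+z)-2G(x)+G(x-z)\big)+G(x)\sum_{|z|\le N,\ x+z\notin K}\phi(z).
\end{equation}
Take $G=G_s$. As a function of real $x$, the first sum vanishes at $x_0$, and its derivative is bounded by $C\sum_{z=1}^N\phi(z)\min(z^2s^{-3},s^{-1})=C\lambda_s/s$. If $G_s(x)\ne0$ and $x+z\notin K$, then $|z|>s$. So the second term is at most $2\lambda_s|G_s(x)|\le C\lambda_st/s$ in absolute value. This settles the case $t\le4s$.

If $t>4s$, then $|TG_s(x)|\le Cs\,\phi(t-s)$, while $\lambda_s\ge\sum_{z=s}^{t-s}\phi(z)\ge\frac t2\phi(t-s)$.
\end{proof}

The last lemma is needed only for Theorem~\ref{t4}.

\begin{lemma}\label{l6}
Assume that $\sum_zz^2\phi(z)<\infty$. Extend $G:K\to\R$ to $\Z$ so that it is even about $-\frac12$ and about $N+\frac12$. Then
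\[
W(G):=\max_{i\in\Z}|G(i+1)-2G(i)+G(i-1)|\le C\|TG\|_K .
\]
\end{lemma}

\begin{proof}
All functions on $K$ are extended in this way. Put
\[
SG(i)=\sum_{z\ge1}\phi(z)\big(G(i+z)-2G(i)+G(i-z)\big).
\]
This is the convolution of the second differences of $G$ with the summable sequence $j\mapsto\sum_{z\ge1}(z-|j|)_+\phi(z)$. The Fourier series of that sequence is $\sum_{z\ge1}\phi(z)\frac{1-\cos z\xi}{1-\cos\xi}\ge\phi(1)$. By Wiener's lemma it has a summable convolution inverse, so
\begin{equation}\label{wie}
W(G)\le C\|SG\|_K .
\end{equation}

Let $P(G)=\max_{0\le j<N}|\Delta G(j)|/\min(j+1,N-j)$. Since $\Delta G(-1)=\Delta G(N)=0$, we have $P(G)\le W(G)$. By symmetry, $|\Delta G(j)|\le P(G)\operatorname{dist}(j+1,(N+1)\Z)$ for all $j\in\Z$. For $i\in K$,
\[
(S-T)G(i)=\sum_{z\ge1}\phi(z)\Big[\mathbf 1_{\{i<z\}}\big(G(i-z)-G(i)\big)+\mathbf 1_{\{i>N-z\}}\big(G(i+z)-G(i)\big)\Big].
\]
Every increment of $G$ that enters the $z$-th bracket is at most $zP(G)$ in absolute value. So that bracket has maximum norm and total variation on $K$ at most $Cz^2P(G)$. Therefore
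\begin{equation}\label{var}
\|(S-T)G\|_K+\operatorname{Var}_K\,(S-T)G\le CP(G).
\end{equation}
Let $\eps=\|TG\|_K$. By \eqref{wie} and \eqref{var} it suffices to prove $P(G)\le C\eps$.

Both $S$ and $T$ take values in the functions with zero sum over $K$. By \eqref{wie} and Lemma~\ref{l4}, their kernels consist of the constants. Hence both map onto the functions with zero sum. Choose $G_1$ with $SG_1=TG$. Then $P(G_1)\le C\eps$, and $T(G-G_1)=(S-T)G_1$ has total variation at most $C\eps$. It is therefore the difference of two non-increasing functions with zero sum and norm at most $C\eps$. So $G-G_1=Y_1-Y_2$, where for $Y=Y_1,Y_2$ the function $TY$ is non-increasing and $\|TY\|_K\le C\eps$.

Such a $Y$ is non-decreasing. Otherwise let $i$ be the first index at which $\Delta Y$ attains its negative minimum. All the terms on the right in Lemma~\ref{l3} are then non-negative. One of them is positive: either $\gamma_i>0$, or $\phi(i+1)=0$, in which case $i\ge1$ and $q_{i,i-1}=\phi(1)>0$. This contradicts $\Delta(TY)(i)\le0$. Consequently
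\[
0\le\phi(1)\Delta Y(j)\le\sum_{0\le i\le j<k\le N}\phi(k-i)\big(Y(k)-Y(i)\big)=\sum_{i=0}^jTY(i)=-\sum_{i=j+1}^NTY(i).
\]
Thus $P(Y)\le C\eps$, and so $P(G)\le C\eps$.
\end{proof}

\section{Neural Network Operators}

Constructive approximation by neural network operators goes back to Cardaliaguet and Euvrard \cite{CE} and Anastassiou \cite{An97}. Costarelli and Spigler \cite{CS} treated normalized operators for a general class of sigmoidal functions. Coroianu, Costarelli and Kadak \cite{CCK} obtained upper estimates in terms of the modulus of continuity and the decay of $\sigma$. Upper estimates for the arctangent are given in \cite{An22}. The work closest to ours is that of Coroianu and Costarelli \cite{CC}. Under decay assumptions, they characterize Lipschitz classes by the order of approximation and formulate a conjecture on the saturation order. Acu and Ra\c sa \cite{AR} study the Markov chains attached to compactly supported kernels. Strong converse inequalities, in the sense of Ditzian and Ivanov \cite{DI}, were proved for other classes of sampling operators by Acar and Draganov \cite{AD} and by Kolomoitsev \cite{Ko}.

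For a bounded function $f:[a,b]\to\R$ we consider
\[
E_n^{\chi_\sigma}(f,x)=\frac{\sum_{k=\lceil n\log a\rceil}^{\lfloor n\log b\rfloor}f(e^{k/n})\,\chi_\sigma(e^{-k}x^n)}{\sum_{k=\lceil n\log a\rceil}^{\lfloor n\log b\rfloor}\chi_\sigma(e^{-k}x^n)},\qquad x\in[a,b].
\]
In \cite{BK} the limits of summation are printed as $\lceil na\rceil$ and $\lfloor nb\rfloor$. The logarithms are needed for the nodes to lie in $[a,b]$. With $g(t)=f(e^t)$ on $I=[\log a,\log b]$, these operators become those of \cite{CS}, so our results apply to the latter as well.

We always assume $n\log(b/a)\ge9$ and put $N=N_n=\lfloor n\log b\rfloor-\lceil n\log a\rceil\ge8$. To $f\in C[a,b]$ and $n$ we associate the function $G(u)=g((u+\lceil n\log a\rceil)/n)$ on $J=nI-\lceil n\log a\rceil$. Then $E_n^{\chi_\sigma}f-f$ corresponds to $TG/D$. Hence
\begin{equation}\label{dict}
\|TG\|_J\le\E_n(f)\le\|TG\|_J/\phi(1),\qquad\omega(f,r/n)=w(G,r).
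\end{equation}
Up to an integer translation, the function associated with $f$ and $2n$ is $G^*(v)=G(v/2)$. Also $2N\le N_{2n}\le2N+2$.

\subsection{Approximation Results}

Convergence needs no decay condition. Indeed, for bounded $f$ and every $M\in\N$,
\[
\phi(1)\,|E_n^{\chi_\sigma}(f,x)-f(x)|\le\sup_{|\log(t/x)|\le(M+1)/n}|f(t)-f(x)|+2\tau_M\|f\|_\infty .
\]
So $E_n^{\chi_\sigma}f\to f$ at each point of continuity, and uniformly if $f\in C[a,b]$. We now determine how small the error can be.

\begin{theorem}\label{t1}
Let $r\in\{1,\dots,N\}$. For every $f\in C[a,b]$,
\[
\omega(f,r/n)\le\frac{146}{\chi_\sigma(e)}\,\Gamma_N(r)\,\E_n(f).
\]
For each $n$ and $r$ there is a non-constant $f\in C[a,b]$ with $\omega(f,r/n)\ge c\,\Gamma_N(r)\,\E_n(f)$.
\end{theorem}

\begin{proof}
Lemma~\ref{l2}(i), Lemma~\ref{l4} and $\Gamma_N(r)\ge2$ give
\[
w(G,r)\le\big(64+130/\phi(1)\big)\Gamma_N(r)\|TG\|_J.
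\]
Since $\chi_\sigma(e)=\phi(1)\le\frac14$, the first assertion follows from \eqref{dict}.

For the second, suppose first that $r\le N/8$. Let $x_0=\lfloor N/2\rfloor$ and
\begin{equation}\label{test}
F=\sum_s\frac{s^2}{V_N(s)}\,G_s,\qquad\text{summed over } s\in\{2r,4r,8r,\dots\},\ s\le N/4 .
\end{equation}
Lemma~\ref{l5} and two geometric series give $\|TF\|_K\le C$. The intervals $(s,8s]$ cover $(2r,N]$, so by \eqref{dbl}
\[
\Gamma_N(r)\le\frac{2r^2}{V_N(r)}+7r\sum_s\frac s{V_N(s)}\le11r\sum_s\frac s{V_N(s)}=11\big(F(x_0+r)-F(x_0)\big).
\]
Let $\Theta\in C(J)$ agree with $TF$ on $K$ and satisfy $\|\Theta\|_J=\|TF\|_K$. Define
\begin{equation}\label{ext}
G(u)=\frac1{D(u)}\Big(\sum_{k\in K}\phi(u-k)F(k)-\Theta(u)\Big).
\end{equation}
Then $G=F$ on $K$ and $TG=\Theta$ on $J$. The corresponding $f$ has $\E_n(f)\le C$ and $\omega(f,r/n)\ge\Gamma_N(r)/11$.

If $r>N/8$, use the function constructed for $r'=\lfloor N/8\rfloor\ge r/16$. Since $\Gamma_N(r)/r$ is non-increasing in $r$, we have $\Gamma_N(r)\le16\Gamma_N(r')$.
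\end{proof}

The quantity that bounds the error from above is the nonlocal modulus
\[
\Omega_n(f)=\omega\Big(f,\frac1n\Big)+\sup_{x\in[a,b]}\left|\,n\int_a^b\chi_\sigma\big((x/t)^n\big)\big(f(t)-f(x)\big)\frac{dt}t\right| .
\]
It does not involve the sampling nodes.

\begin{theorem}\label{t2}
For every $f\in C[a,b]$,
\[
\frac c{R_N}\,\Omega_n(f)\le\E_n(f)\le\frac7{\chi_\sigma(e)}\,\Omega_n(f),
\]
and for each $n$ the factor $1/R_N$ is best possible up to a constant. The equivalence $\E_n(f)\asymp\Omega_n(f)$ holds for all $f$ and $n$ if and only if $\sup_{N\in\N}R_N<\infty$.
\end{theorem}

\begin{proof}
We have $\Omega_n(f)=w(G,1)+\|\Lambda G\|_J$. Lemma~\ref{l2}(iv) and \eqref{dict} give the upper bound, and also
\begin{equation}\label{Om}
\Omega_n(f)\le\E_n(f)+8\,\omega(f,1/n).
\end{equation}
The lower bound and its sharpness now follow from Theorem~\ref{t1} with $r=1$. So the equivalence holds exactly when $(R_{N_n})$ is bounded. Finally, every large integer $N'$ lies in some interval $[N,2N]$ with $N=N_n$, and then $R_{N'}\le R_N+N/V_N(N)\le2R_N$.
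\end{proof}

\subsection{Quantitative Estimates and Saturation}

We next decide when a second index removes the factor $R_N$.

\begin{theorem}\label{t3}
The inequality
\begin{equation}\label{two}
\omega(f,1/n)\le C\big(\E_n(f)+\E_{2n}(f)\big)
\end{equation}
holds for all $f\in C[a,b]$ and all $n$ if and only if $\sigma$ is not balanced or $\sup_{N\in\N}R_N<\infty$. The same condition is necessary and sufficient for
\[
\E_n(f)+\E_{2n}(f)\asymp\Omega_n(f)+\Omega_{2n}(f)\qquad\text{for all $f$ and $n$.}
\]
\end{theorem}

\begin{proof}
The last statement is equivalent to \eqref{two}, by Theorem~\ref{t2} and by \eqref{Om} at the indices $n$ and $2n$. If $R_N$ is bounded, \eqref{two} follows from Theorem~\ref{t1}. Two cases remain.

\emph{Case 1: $\sigma$ is not balanced.} Fix $M\in\N$ with $96\tau_M\le\phi(1)\|m\|_\infty$. Theorem~\ref{t1} covers any bounded range of $N$, so we may assume $N\ge16M$ and $\phi(N/4)\le\phi(1)/2$. Put $\eps=\E_n(f)+\E_{2n}(f)$, $w=w(G,1)$ and $\ell=\ell(G)$. By Lemma~\ref{l2}(i),
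\begin{equation}\label{wl}
\ell\le w\le4(\ell+\eps)/\phi(1).
\end{equation}

Changing the sign of $f$ if necessary, assume $\Delta G(i_0)=\ell$ for some $i_0$. Let $\delta_j=\ell-\Delta G(j)\ge0$. Lemma~\ref{l3} gives
\[
q_{ij}\,\delta_j\le2\delta_i+2\eps\qquad(j\ne i).
\]
We have $q_{i,i+1}\ge\phi(1)/2$ for $i\le3N/4$, and $q_{i,i-1}\ge\phi(1)/2$ for $i\ge N/4$. Start from $\delta_{i_0}=0$ and take $4M$ steps, to the right if $i_0\le N/2$ and to the left otherwise. We obtain a node $k$ with $k\pm2M\in K$ and $\delta_j\le C\eps$ for $k-2M\le j<k+2M$. By Lemma~\ref{l2}(ii),
\begin{equation}\label{prof}
|G(i+h)-G(i)-\ell\mu(h)|\le C\eps+2\tau_Mw\qquad(i\in K,\ |i-k|\le M,\ |h|\le1).
\end{equation}

Take $h=\pm\frac12$ in \eqref{prof}. It follows that the increments of $G^*$ between consecutive integers of $[2k-M,2k+M]$ lie within $C\eps+2\tau_Mw$ of $\ell/2$. Lemma~\ref{l2}(ii) at the index $2n$ then gives
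\[
\big|G(k+h)-G(k)-\tfrac\ell2\mu(2h)\big|\le C\eps+4\tau_Mw\qquad(|h|\le\tfrac12).
\]
Compare this with \eqref{prof} for $i=k$, at a point $h\in[-\frac12,\frac12]$ where $|m(h)|=\|m\|_\infty$. Using \eqref{wl}, we get
\[
\tfrac12\|m\|_\infty\,\ell\le\ell\,\big|m(h)-\tfrac12m(2h)\big|\le C\eps+6\tau_Mw\le C\eps+\tfrac14\|m\|_\infty(\ell+\eps).
\]
Thus $\ell\le C\eps$, and \eqref{wl} gives \eqref{two}.

\emph{Case 2: $\sigma$ is balanced and $R_N$ is unbounded.} By the end of the proof of Theorem~\ref{t2}, $R_{N_n}\to\infty$ along some sequence of indices $n$. For these $n$, let $f_n$ correspond to the smooth function $F$ of \eqref{test} with $r=1$. Then $\omega(f_n,1/n)\ge R_N/11$. Since $\sum_ss/V_N(s)\le2R_N$ and $V_N\ge\phi(1)$,
\[
\|F'\|_J\le CR_N,\qquad\|F''\|_J\le C\sum_s\min(1,R_N/s)\le C\log R_N .
\]
For large $N$, the function $F$ vanishes outside $[N/5,4N/5]$. Lemma~\ref{l2}(iii) and $\|TF\|_K\le C$ give, for every $M\in\N$,
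\[
\|TF\|_J\le C+CM\log R_N+C\big(\tau_M+N\phi(N/10)\big)R_N .
\]
Hence $\E_n(f_n)=o(R_N)$. At the index $2n$, each $G_s$ is replaced by the function of Lemma~\ref{l5} with scale $2s$, and $V_{N_{2n}}(2s)\le CV_N(s)$ by \eqref{dbl}. The same argument therefore gives $\E_{2n}(f_n)=o(R_N)$. So \eqref{two} fails.
\end{proof}

\begin{corollary}\label{c1}
Suppose that $\sigma$ is not balanced, and let $f\in C[a,b]$.
\begin{itemize}
\item[(i)] If $0<\lambda\le1$ and $\int|u|^\lambda\phi(u)\,du<\infty$, then $\E_n(f)=O(n^{-\lambda})$ if and only if $f\in L_\lambda$.
\item[(ii)] If $\int_0^\infty\sigma(-t)\,dt<\infty$, as is the case in \cite{BK}, then $\E_n(f)+\E_{2n}(f)\asymp\omega(f,1/n)$.
\end{itemize}
\end{corollary}

\begin{proof}
In (i), $f\in L_\lambda$ implies $\Omega_n(f)=O(n^{-\lambda})$. In (ii), the first absolute moment of $\sigma'$, and hence that of $\phi$, is finite. So $\omega(f,|u|/n)\le(1+|u|)\omega(f,1/n)$ gives $\Omega_n(f)\le C\omega(f,1/n)$. In both cases apply Theorem~\ref{t2} and \eqref{two}.
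\end{proof}

Let $\tilde g$ be the extension of $g(t)=f(e^t)$ to $\R$ that is even about both endpoints of $I$, and put
\[
\omega_2^*(f,\delta)=\sup\{|\tilde g(t+h)-2\tilde g(t)+\tilde g(t-h)|:\ t\in\R,\ |h|\le\delta\}.
\]

\begin{theorem}\label{t4}
If $\sigma$ is balanced and $\sum_zz^2\phi(z)<\infty$, then $\E_n(f)\asymp\omega_2^*(f,1/n)$ for all $f\in C[a,b]$ and all $n$.
\end{theorem}

\begin{proof}
Let $\Phi\in C^2(J)$ have $\Phi'=0$ at both endpoints. Then $|\Phi'(u)|\le\|\Phi''\|_J|k-u|$ for $u\in J$ and $k\in\Z\setminus K$. Also $\sum_{k\in\Z}(k-u)\phi(u-k)=m(u)=0$. Taylor's formula gives
\begin{equation}\label{neu}
|T\Phi(u)|\le|\Phi'(u)|\sum_{k\notin K}|k-u|\phi(u-k)+\tfrac12\|\Phi''\|_J\sum_{k\in K}(k-u)^2\phi(u-k)\le C\|\Phi''\|_J .
\end{equation}
Let $\tilde G$ be the extension of $G$ that is even about the endpoints of $J$, and take $\Phi(u)=\int_{-1}^1(1-|t|)\tilde G(u+t)\,dt$. Then $\Phi'$ vanishes at the endpoints, and both $\|G-\Phi\|_J$ and $\|\Phi''\|_J$ are at most $\omega_2^*(f,1/n)$. With \eqref{neu} and \eqref{dict} this proves the upper bound.

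For the lower bound put $\eps=\E_n(f)$. Extend the node values of $G$ as in Lemma~\ref{l6}, and let $\Phi_0=\sum_{k\in\Z}G(k)\mathcal M_4(\cdot-k)$, where $\mathcal M_4$ is the centred cubic B-spline. Lemma~\ref{l6} gives $\|\Phi_0''\|_\infty+\|\Phi_0-G\|_K\le C\eps$. Since $\Phi_0'$ vanishes at $-\frac12$ and $N+\frac12$, we have $|\Phi_0'(u_j)|\le C\eps$ at the endpoints $u_1,u_2$ of $J$. Put
\[
\Phi=\Phi_0-\Phi_0'(u_1)\,\eta(\cdot-u_1)-\Phi_0'(u_2)\,\eta(\cdot-u_2).
\]
Then $\Phi'(u_1)=\Phi'(u_2)=0$ and $\|\Phi''\|_J+\|\Phi-G\|_K\le C\eps$. The identity
\[
D(u)(G-\Phi)(u)=\sum_{k\in K}\phi(u-k)(G-\Phi)(k)-TG(u)+T\Phi(u)
\]
and \eqref{neu} give $\|G-\Phi\|_J\le C\eps$. The even extension of $\Phi$ is of class $C^2$. Hence $\omega_2^*(f,1/n)\le4\|G-\Phi\|_J+\|\Phi''\|_J\le C\eps$.
\end{proof}

The next theorem determines the saturation order for every $\sigma$ of Section~2.

\begin{theorem}\label{t5}
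Let
\[
\rho_n=\frac{\|m\|_\infty}n+\frac1{n^2}\sum_{z=1}^nz^2\phi(z).
\]
If $f\in C[a,b]$ and $\E_n(f)=o(\rho_n)$, then $f$ is constant. There are non-constant $f\in C[a,b]$ with $\E_n(f)=O(\rho_n)$.
\end{theorem}

\begin{proof}
In this proof the constants may also depend on $f$, $a$ and $b$. By \eqref{dbl} we have $V_N(N)\asymp V_n(n)$ and $\rho_{2n}\asymp\rho_n$.

Let $f$ be non-constant. Since $\Gamma_N(N)=N^2/V_N(N)$, Theorem~\ref{t1} with $r=N$ gives $\E_n(f)\ge cV_n(n)/n^2$. Subadditivity gives $\omega(f,1/n)\ge c/n$. So if $m\not\equiv0$, then \eqref{two} gives $\E_n(f)+\E_{2n}(f)\ge c/n$. In all cases $\E_n(f)+\E_{2n}(f)\ge c\rho_n$, which excludes $\E_n(f)=o(\rho_n)$.

Now let $g\in C^2(I)$ be non-zero and supported in the middle half of $I$. For large $n$, the function $G$ vanishes outside $[N/5,4N/5]$, and $\|G'\|_J\le C/N$, $\|G''\|_J\le C/N^2$. Extend $G$ by zero. Formula \eqref{sym} gives $\|TG\|_K\le CV_N(N)/N^2$. In Lemma~\ref{l2}(iii) use $|z\beta_z(h)|\le z^2\phi(|z|-1)$ and $N^3\phi(N/10)\le CV_N(N)$. This yields $\|TG\|_J\le C\rho_n$.
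\end{proof}

\section{Quasi-Interpolation Operators in One and Several Variables}

For $p,n\in\N$ and a bounded continuous function $f$ on $(\R^+)^p$, put
\[
Q_n(f,\mathbf x)=\sum_{\mathbf k\in\Z^p}f(e^{k_1/n},\dots,e^{k_p/n})\prod_{i=1}^p\chi_\sigma(e^{-k_i}x_i^n).
\]
For $p=1$ these are the quasi-interpolation operators of \cite{BK}. Let $\omega_{(j)}$ denote the logarithmic modulus of continuity in the $j$-th variable, taken uniformly in the other variables.

\begin{theorem}\label{t6}
Let $n,r\in\N$ and $1\le j\le p$. A finite constant $A$ with
\[
\omega_{(j)}(f,r/n)\le A\,\|Q_nf-f\|_\infty\qquad\text{for all bounded continuous }f
\]
exists if and only if $\sum_{s\ge1}1/V_\infty(s)<\infty$. The least such $A$ lies between $c\,\Gamma_\infty(r)$ and $193\,\Gamma_\infty(r)$, whatever the dimension.
\end{theorem}

\begin{proof}
The series converges exactly when $\Gamma:=\Gamma_\infty(r)<\infty$. Assume this, and take $j=1$. Let $\eps=\|Q_nf-f\|_\infty$, and write the sample values as $G(x,\mathbf k)$, with $x\in\Z$ and $\mathbf k\in\Z^{p-1}$.

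Use the pairs and the function $\psi$ of Lemma~\ref{l4} with $K=\Z$ and $N=\infty$. The weights now form a probability distribution with marginals $\phi(\cdot-x)$ and $\phi(\cdot-y)$. Since $y'\le x'$,
\[
\sum\pi\,d'=\sum_{k\in\Z}\big(\pi\{y'\le k\}-\pi\{x'\le k\}\big)=\sum_{k\in\Z}\ \sum_{k-x<z\le k-y}\phi(z)=d .
\]
As $\psi(d')\le\psi(1)d'$, all the sums converge absolutely, and \eqref{bar} follows as before.

Let $B>32\eps$ and $Z(x,y,\mathbf k)=G(x,\mathbf k)-G(y,\mathbf k)-B\psi(x-y)$ for $y\le x$. Its supremum $Z^*$ is finite. For $y<x$, average $Z(x',y',\mathbf l)$ with the weights $\pi\prod_i\phi(k_i-l_i)$. This gives
\[
Z^*\ge Z(x,y,\mathbf k)-2\eps+B/16 .
\]
Since $Z=0$ for $x=y$, this is incompatible with $Z^*>0$. Applying the argument to $\pm G$, we get $|G(x,\mathbf k)-G(y,\mathbf k)|\le64\Gamma\eps$ for $|x-y|\le r$.

Put $F_{\mathbf k}(u)=\sum_x\phi(u-x)G(x,\mathbf k)$. Its values at integers at most $r$ apart differ by at most $64\Gamma\eps$. By Lemma~\ref{l1}, also $|F_{\mathbf k}(u)-F_{\mathbf k}(\lfloor u\rfloor)|\le64\Gamma\eps$. Thus $w(F_{\mathbf k},r)\le192\Gamma\eps$. For fixed $x_2,\dots,x_p$, the function $Q_nf$ is an average of the functions $F_{\mathbf k}(n\log x_1)$. Hence
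\[
\omega_{(1)}(f,r/n)\le192\Gamma\eps+2\eps\le193\Gamma\eps .
\]

For the lower bound we allow $\Gamma=\infty$ and use functions of one variable. Lemma~\ref{l5} holds for $K=\Z$ and $N=\infty$ with the same proof, the last term of \eqref{sym} being absent. Take any finite partial sum in \eqref{test} with $x_0=0$, and extend it by \eqref{ext} with $D=1$. This gives a bounded continuous $f$ with $\|Q_nf-f\|_\infty\le C$ and $\omega(f,r/n)\ge r\sum_ss/V_\infty(s)$. Letting the number of terms tend to infinity shows that $A\ge c\,\Gamma$.
\end{proof}

The convergence of $\sum_s1/V_\infty(s)$ is Shepp's condition \cite{Sh} for the transience of a random walk with the symmetric unimodal step density $\phi$. We do not use this interpretation.

\section{Examples}

\textbf{Logistic function and hyperbolic tangent.} For $\sigma_l(t)=(1+e^{-t})^{-1}$ we have
\[
\int_\R\sigma_l'(t)\cos(\xi t)\,dt=\frac{\pi\xi}{\sinh(\pi\xi)}>0.
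\]
So neither $\sigma_l$ nor $\sigma_h(t)=\frac12(1+\tanh t)=\sigma_l(2t)$ is balanced. In both cases $\E_n(f)+\E_{2n}(f)\asymp\omega(f,1/n)$, the saturation order is $1/n$, and the saturation class is $L_1$. Here $R_N\asymp N$, so omitting the second index costs a factor of exact order $N$.

\medskip\noindent
\textbf{B-splines.} If $\sigma'$ is a centred B-spline, as for the ramp function, then $\sigma$ is balanced and $\phi$ has compact support. Hence $\E_n(f)\asymp\omega_2^*(f,1/n)$, and the saturation order is $n^{-2}$. For splines of order at least three, $\sigma$ satisfies all the hypotheses of \cite{BK}. Thus even under those hypotheses the saturation order need not be $1/n$.

\medskip\noindent
\textbf{Intermediate orders.} Let $0<\alpha<2$, and let $\sigma'$ be the normalization of $\sum_{j\ge1}j^{-2-\alpha}\mathbf 1_{[-j,j]}$. Then $\sigma$ is balanced and $\phi(z)\asymp z^{-1-\alpha}$ for $z\ge1$. The saturation order is $n^{-\alpha}$.

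\medskip\noindent
\textbf{Slow decay.} Suppose that $\sigma'(t)=\kappa t^{-1-\alpha}+O(t^{-2-\alpha})$ as $t\to\infty$, where $\kappa>0$ and $0<\alpha\le1$. An example is given by $\sigma(t)=1-\frac12(1+t)^{-\alpha}$ for $t\ge0$. Put
\[
\mathcal D^\alpha_\delta g(t)=\int_{s\in I,\ |s-t|>\delta}\frac{g(s)-g(t)}{|s-t|^{1+\alpha}}\,ds,\qquad t\in I .
\]
The function $\phi(u)-\kappa|u|^{-1-\alpha}\mathbf 1_{\{|u|>1\}}$ is integrable against $1+|u|$. Therefore
\begin{equation}\label{frac}
\Omega_n(f)\asymp\omega(f,1/n)+n^{-\alpha}\|\mathcal D^\alpha_{1/n}g\|_\infty .
\end{equation}
Moreover $V_N(s)\asymp s^{2-\alpha}$ for $1\le s\le N$. If $\alpha<1$, then $R_N$ is bounded, so $\E_n(f)$ is equivalent to the right side of \eqref{frac} for every $f$ and every $n$. If $\alpha=1$, then $R_N\asymp\log N$ and the saturation order is $1/n$. Truncated singular integrals play a similar role in the saturation of Shepard operators \cite{DMT,Zh}.

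\begin{corollary}\label{c2}
Let $\sigma(t)=\frac12+\frac1\pi\arctan t$, or let $\sigma(t)=\frac12+\frac t{2(1+|t|)}$ be the softsign function. For $f\in C[a,b]$ we have $\E_n(f)=O(1/n)$ if and only if $g(t)=f(e^t)$ is Lipschitz on $I$ and the Hilbert transform of $g'\mathbf 1_I$ belongs to $L^\infty(\R)$.
\end{corollary}

\begin{proof}
Both activations have $\alpha=1$, and neither is balanced. Indeed, $\int_\R\sigma'(t)\cos(2\pi t)\,dt$ equals $e^{-2\pi}$ for the first. For the second it equals $(2\pi^2)^{-1}\int_0^\infty\sigma'''(t)(1-\cos2\pi t)\,dt>0$. By Theorem~\ref{t3} and \eqref{frac}, $\E_n(f)=O(1/n)$ if and only if $g$ is Lipschitz and $\sup_n\|\mathcal D^1_{1/n}g\|_\infty<\infty$.

Let $g$ be Lipschitz, $v=g'\mathbf 1_I$ and $H_\delta v(t)=\int_{|s-t|>\delta}v(s)(s-t)^{-1}ds$. Up to a constant factor, the almost everywhere limit $Hv$ as $\delta\to0$ is the Hilbert transform. Integration by parts gives $|\mathcal D^1_\delta g-H_\delta v|\le4\|v\|_\infty$ on $I$. Also $|H_\delta v-H_{\delta'}v|\le2\|v\|_\infty|\log(\delta/\delta')|$, and $H_\delta v=0$ on $I$ for $\delta\ge|I|$. So the condition is equivalent to $\sup_{\delta>0}\sup_I|H_\delta v|<\infty$.

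This bound implies that $Hv$ is essentially bounded on $I$. If $t$ lies at distance $\delta>0$ from $I$ and $t_0$ is the nearest endpoint, then
\[
|Hv(t)-H_\delta v(t_0)|\le\|v\|_\infty\Big(\int_0^\delta\frac{dy}{y+\delta}+\int_\delta^\infty\frac{\delta\,dy}{y(y+\delta)}\Big)\le2\|v\|_\infty .
\]
Hence $Hv\in L^\infty(\R)$.

Conversely, let $Hv\in L^\infty(\R)$. The Poisson integral of $Hv$ at height $\delta$ is $\int v(s)\frac{s-t}{(s-t)^2+\delta^2}\,ds$, and it is bounded by $\|Hv\|_\infty$. It differs from $H_\delta v(t)$ by at most $C\|v\|_\infty$, because the difference of the two kernels has a finite $L^1$ norm independent of $\delta$.
\end{proof}

\noindent\textbf{Conclusion.} For every continuous non-decreasing sigmoidal function satisfying (A1) and (A2), we have found the sharp inverse inequality at a single index and the saturation order of $E_n^{\chi_\sigma}$. Theorems~\ref{t2}--\ref{t4} give the exact order of $\E_n(f)$, or of $\E_n(f)+\E_{2n}(f)$, for every continuous $f$. The exception is the case where $\sigma$ is balanced, $\sum_zz^2\phi(z)=\infty$ and $R_N$ is unbounded. We leave open an equivalence in that case, as well as the extension to the normalized operators on boxes in several variables.

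\end{document}
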